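# Forecast-Free Decentralized Temperature Control via Unsaturated HVAC Systems: Nearly Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound what a multi-zone Heating, Ventilation and Air Conditioning (HVAC) system loses by operating without disturbance forecasts or a thermal model. The building is any connected Resistance-Capacitance (RC) network, possibly with unmeasured wall states. The cost integrates discomfort, coil energy and cubic fan power. We assume that the supply air temperature is constant, that the zones start at their set points, and that the loads never call for the opposite mode. The controller has no flow limits or hard comfort constraints. Firstly, we compare a memoryless decentralized controller, which uses one broadcast price, with the best clairvoyant schedule that respects an upper temperature limit. Up to a factor determined by that limit, the set points and the supply temperature, its competitive ratio on $N$ equally weighted zones is $O(\log N(\log\log N)^2)$ for quadratic discomfort and $O(\log N)$ for discomfort in degree-hours. Secondly, we construct buildings on which every causal controller has ratio $\Omega(\log N)$, even if it is centralized and knows the model. Finally, for quadratic discomfort in first-order models whose comfort weights are proportional to the capacitances, the ratio is at most $42$ times the same factor.

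## I. Introduction

Space conditioning accounts for a large share of building energy use, and much effort has gone into controlling it efficiently. The leading approach is Model Predictive Control (MPC), in centralized or distributed form [2], [3]. It needs a thermal model and forecasts of weather and occupancy, both of which are costly to obtain.

Zhang, Shi, Yan, Malkawi and Li [1] proposed feedback controllers that avoid forecasts by solving a steady-state problem in real time. Their decentralized scheme neglects heat transfer between zones, and their distributed scheme uses the wall resistances and communication between neighbors. The guarantees concern equilibria, as do those for decentralized feedback optimization in [4]. Other recent approaches to lightweight HVAC control are given in [5], [6]. An equilibrium guarantee leaves open the question behind [1]: when the loads keep changing, how much worse than ideal MPC must a simple decentralized controller be?

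Competitive analysis makes this question precise. Competitive controllers are known for linear systems with a known model and quadratic costs [7]. Competitive decentralized algorithms are known for networked online optimization with strongly convex costs [8], [9]. RC networks also admit simple optimal controllers for certain quadratic criteria [10]. These results do not cover a cubic cost on the total flow together with unknown wall states that can be neither measured nor actuated. We are not aware of an earlier competitive ratio for this problem that is uniform over all resistances and capacitances.

**Contribution of this paper.** We determine the worst-case advantage of forecasts, models and centralization up to a factor $(\log\log N)^2$ for the quadratic discomfort of [1], and up to a constant for degree-hours. We work in one mode, with loads of one sign and zones initially at their set points. The controller is not subject to flow limits or hard comfort constraints. Let $\rho$ be the sum of the comfort weights divided by the smallest weight, so that $\rho=N$ for equal weights. Let $\kappa$ be the temperature ratio defined in Section II-B, which is about $1.15$ in typical cooling operation. We prove the following.

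1. One decentralized controller, which uses no resistance or capacitance, has competitive ratio $O(\kappa^3\log\rho\,(\log\log\rho)^2)$ for quadratic discomfort and $O(\kappa^3\log\rho)$ for degree-hours on every connected RC network (Theorem 3).
2. For either discomfort, there are buildings with $N$ equally weighted zones on which every causal controller has ratio $\Omega(\log N)$ (Theorem 2).
3. For quadratic discomfort, the controller has ratio at most $42\kappa^3$ if there are no wall states and the weights are proportional to the capacitances (Theorem 1).

The controller combines two known ideas. Setting power equal to the current holding cost comes from processor speed scaling [11], [12], and sharing a resource in proportion to bids comes from Kelly [13]. The new difficulty is that heat, unlike a queued job, moves. A clairvoyant controller can feed cold into the walls slowly and have it emerge in a short burst. Our main task is to bound this effect.

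Section II gives the setup and the controller. Section III treats the first-order model, and Section IV treats general networks.

*Notation:* $x_+=\max(x,0)$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if also $B\lesssim A$. For a function of time, $\|f\|_k$ is its $L^k$ norm, and $Mf(t)$ is the supremum of the averages of $|f|$ over intervals containing $t$. We use the following standard facts [18]. The set $\{Mf>y\}$ is open and has measure $\lesssim\|f\|_1/y$. Also, $|f|\le Mf$ almost everywhere and $\|Mf\|_4\lesssim\|f\|_4$. If $k\ge0$ is nonincreasing, then $\int_0^\infty k(t')|f(t\pm t')|\,dt'\le Mf(t)\int_0^\infty k$.

## II. Problem Setup

### A. Thermal dynamic model

The building is a finite connected graph. Its nodes are a set $\mathcal N$ of $N$ zones and any number of wall nodes. We describe the cooling mode; the heating mode follows by reversing signs. The dynamics are

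$$C_i\dot T_i=\frac{T^o-T_i}{R_i}+\sum_{j}\frac{T_j-T_i}{R_{ij}}+c_am_i(T^s-T_i)+Q_i. \tag{1}$$

Here $C_i>0$ are capacitances, and $R_i$ and $R_{ij}=R_{ji}$ are resistances in $(0,\infty]$. The specific heat $c_a$ and the supply temperature $T^s$ are constant. The flow rates $m_i\ge0$ are the inputs, with $m_i=0$ at wall nodes. The outdoor temperature $T^o(t)$, the heat gains $Q_i(t)$ and the inputs are bounded and measurable on a horizon $[0,\tau]$. This covers both the first-order and the higher-order models of [1].

Fix a constant profile $\bar T$ that equals the set point $T_i^{set}>T^s$ in each zone. Put $e=T-\bar T$, and let $q_i=c_am_i(T_i-T^s)$ be the heat extraction rate. Then

$$C\dot e=-Le+d-q. \tag{2}$$

Here $C=\mathrm{diag}(C_i)$, $(Le)_i=e_i/R_i+\sum_j(e_i-e_j)/R_{ij}$, and the load $d_i(t)$ is the right side of (1) at $T=\bar T$, $m=0$. For vectors we write $\langle x,y\rangle=\sum_iC_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$.

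**Assumption 1.** $e(0)=0$, and $d_i(t)\ge0$ for all $i$ and $t$.

The second condition says that holding the profile never requires heating. It is a time-varying counterpart of Assumption 1 in [1]. It holds, for example, if $\bar T$ is uniform, $T^o\ge\bar T$ and $Q\ge0$. The loads may vary arbitrarily fast.

If $\psi$ is nondecreasing and vanishes on $(-\infty,0]$, then

$$\sum_i\psi(z_i)(Lz)_i=\sum_i\frac{\psi(z_i)z_i}{R_i}+\sum_{i<j}\frac{(\psi(z_i)-\psi(z_j))(z_i-z_j)}{R_{ij}}\ge0. \tag{3}$$

This gives the classical $L^1$ estimate (cf. [17]).

**Proposition 1.** *If $C\dot z=-Lz+u$ and $z(0)\le0$, then for every $t\ge0$,*

$$0\le\sum_iC_i\,z_i(t)_+\le\int_0^t\sum_{i:\,z_i>0}u_i .$$

*In particular, $z\le0$ if $u_i\le0$ whenever $z_i>0$.*

*Proof:* Differentiate $\sum_iC_i(z_i)_+$ and use (3) with the indicator of $(0,\infty)$. ∎

We refer to the last statement as *comparison*.

### B. The optimization problem

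The cost of a trajectory is

$$\int_0^\tau\Big[\sum_{i\in\mathcal N}r_i|e_i|^p+\frac w\eta\sum_{i\in\mathcal N}|q_i|+ws\Big(\sum_{i\in\mathcal N}m_i\Big)^3\Big]dt, \tag{4}$$

where $r_i,w,\eta,s>0$ and $p\in\{1,2\}$. For $p=2$ the integrand is the objective of [1], with a factor $1/2$ absorbed in $r_i$. For $p=1$ discomfort is measured in degree-hours.

Fix $T^{max}\ge\max_iT_i^{set}$. Let $\mathrm{OPT}$ be the infimum of (4) over all schedules that keep every zone in $[T^s,T^{max}]$. These schedules may use the model and all future loads. The *competitive ratio* of a controller is the smallest constant $c$ such that its cost is at most $c\cdot\mathrm{OPT}$ for all loads satisfying Assumption 1. Define

$$\theta=\min_i(T_i^{set}-T^s),\qquad \kappa=\frac{T^{max}-T^s}{\theta},\qquad \rho=\frac{\sum_ir_i}{\min_ir_i}.$$

Three comments are in order.

- With $T^s=12.8^\circ$C, set points of $23^\circ$C and $T^{max}=24.5^\circ$C, we have $\kappa<1.15$.
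- Further constraints on the schedules can only increase $\mathrm{OPT}$. Our upper bounds therefore also hold against MPC with flow limits and comfort ranges. Our controller is not guaranteed to meet those constraints or the limit $T^{max}$.
- Steady-state optimality does not imply a finite ratio. Take one zone with $p=2$ and a load whose optimal steady-state flow is positive, and apply that load for a time $\varepsilon$. Instantly applying the steady-state flow costs order $\varepsilon$, whereas doing nothing costs $O(\varepsilon^2)$.

### C. A decentralized algorithm

Let $\gamma=w/\eta$ and $\alpha=ws/(c_a\theta)^3$. The controller is

$$F=\sum_{i\in\mathcal N}r_i(e_i)_+^p,\qquad \gamma H+\alpha H^3=F,\qquad \lambda=\gamma+\alpha H^2,\qquad m_i=\frac{r_i(e_i)_+^p}{\lambda\,c_a(T_i-T^s)}. \tag{5}$$

The second equation has a unique root $H\ge0$. Thus $q_i=r_i(e_i)_+^p/\lambda$ and $\sum_iq_i=H$. The closed loop is locally Lipschitz in $e$. By comparison, $e$ lies between $0$ and the uncontrolled response, so the solution exists on the whole horizon.

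**Implementation.** Each zone reports its discomfort, and the air handling unit needs only the sum $F$. It broadcasts the price $\lambda$. Each zone then computes its flow from $\lambda$ and its own temperature. No resistance, capacitance, temperature derivative or message from a neighbor is used.

Let $\mathrm{ALG}$ be the cost of (5). Dividing the cost by $\alpha$ changes neither the controller nor the ratio, so from now on $\alpha=1$. Mark a competing schedule by hats, and put

$$\hat F=\sum_ir_i|\hat e_i|^p,\qquad \hat H=\sum_i\hat q_i,\qquad \hat P=\gamma\hat H+\hat H^3 .$$

Since $T_i-T^s\ge\theta$ and $0\le\hat T_i-T^s\le\kappa\theta$ in every zone,

$$\mathrm{ALG}\le2\int_0^\tau F,\qquad \text{cost of the schedule}\ \ge\ \kappa^{-3}\int_0^\tau(\hat F+\hat P). \tag{6}$$

## III. Case I: A First-Order Model

We begin with buildings in which all stored heat is felt by the occupants in the same proportion. The four-zone house simulated in [1] has this property. The coupling between zones may be arbitrarily strong.

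**Theorem 1.** *Let $p=2$ and let Assumption 1 hold. If there are no wall nodes and $C_i/r_i$ is the same for all zones, then $\mathrm{ALG}\le42\kappa^3\,\mathrm{OPT}$.*

*Proof:* Let $\pi(y)$ be the price in (5) when $F=y$, and let $\Pi(y)=\int_0^y\pi$. The function $\pi$ is increasing, and $\pi(y)/y^{2/3}=(1+\gamma/H^2)^{1/3}$ is decreasing. With $z=e-\hat e$, define

$$G(\ell)=\sum_ir_i\min((z_i)_+,\ell)^2,\qquad Z=G(\infty),\qquad \Phi=\int_0^\infty\frac{\Pi(G(\ell))}{2\ell^2}\,d\ell .$$

This potential is in the spirit of those in [11], [12]. Differentiating for each $\ell$ and using Fubini's theorem gives $\dot\Phi=\sum_ir_i\psi(z_i)\dot z_i$ almost everywhere, where $\psi(x)=0$ for $x\le0$ and

$$\psi(x)=\int_1^\infty\pi(G(xu))\,u^{-2}\,du\qquad(x>0).$$

The function $\psi$ is nondecreasing, and $\pi(G(x))\le\psi(x)\le\pi(Z)$ for $x>0$. The potential is nonnegative and starts at zero. As $C_i/r_i$ is constant, (2) and (3) give

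$$\int_0^\tau\sum_i\psi(z_i)q_i\le\int_0^\tau\pi(Z)\hat H. \tag{7}$$

For the right side, $\hat P=\pi(\hat P)\hat H$ and Young's inequality imply

$$\pi(Z)\hat H\le\max\big(\hat P,\ Z^{2/3}\hat P^{1/3}\big)\le\tfrac15Z+4\hat P\le\tfrac15\big(\sqrt F+\sqrt{\hat F}\big)^2+4\hat P .$$

For the left side, suppose that $F>0$. Put $x=(\hat F/F)^{1/2}$ and $\xi_i=(G((z_i)_+)/F)^{1/2}$. Then $\psi(z_i)\ge\pi(F)\min(1,\xi_i)^{4/3}$. The zones with $\xi_i\le a$ satisfy $\sum r_i(z_i)_+^2\le a^2F$, as is seen by taking the largest $z_i$ among them. Since $0\le e_i\le(z_i)_++|\hat e_i|$, they also satisfy $\sum r_ie_i^2\le(a+x)^2F$. Hence

$$\sum_i\psi(z_i)q_i\ge\sum_ir_ie_i^2\min(1,\xi_i)^{4/3}\ge F\int_0^1\big(1-(a+x)^2\big)\,d(a^{4/3})=\tfrac35F-\tfrac87\sqrt{F\hat F}-\hat F .$$

The resulting bound also holds when $F=0$. Insert both bounds in (7) and use $\frac{54}{35}\sqrt{F\hat F}\le\frac15F+3\hat F$. This gives $\int F\le21\int(\hat F+\hat P)$, and (6) completes the proof. ∎

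## IV. Case II: The General Case

We now allow wall nodes and arbitrary capacitances and weights. We first show that no constant ratio is possible.

### A. An illustrating example

A controller is *causal* if its input at time $t$ depends on the loads only through their values up to time $t$. It may know the building and the horizon, and it may measure every state. The following example rests on a concentrated hitting time, as do the examples in [15].

**Theorem 2.** *Let $p\in\{1,2\}$. For every sufficiently large $N$, there are a building with $N$ equally weighted zones and a horizon for which every causal controller has competitive ratio $\gtrsim\ln N$.*

*Proof:* We first work with system (2), inputs $q\ge0$ and the cost $\int(\sum_ir_i|e_i|^p+H^3)$, where $H=\sum_iq_i$. We return to (4) at the end.

*The building.* Take a path $0,\dots,2n-1$ with $C_0=2$ and $C_j=2^j$ for $j\ge1$. The conductance between $j$ and $j+1$ is $2^{j+1}$, where $2n$ denotes the outside. Nodes $0,\dots,n-1$ are zones, and nodes $n,\dots,2n-2$ are walls. Split the last node into $N-n$ zones that share its capacitance and its two conductances equally. All weights equal $n^{-p}$, and $\tau=3n$.

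Let $y_j=C_je_j$, and let $y_*$ be the total heat of the last node. By convexity, its zones have discomfort at least $W|y_*|^p$, where

$$W=(N-n)\,n^{-p}\,2^{-p(2n-1)}.$$

Equality holds when their temperatures agree. Choose the largest $n$ with $W\ge n$. Then $W\asymp n\asymp\ln N$.

Heat moves like a random walk $X_t$ that jumps right at rate $2$ and left at rate $1$, except that it leaves node $0$ at rate $1$. Until the walk exits, $X_t-t$ is a martingale with variance rate at most $3$, and $\exp(X_t/6-t/4)$ is a supermartingale. The exit time $\tau_j$ from node $j$ therefore has mean $2n-j$ and variance at most $6n$.

*The clairvoyant schedule.* For $0\le j<n$, extract heat from zone $j$ at rate $1$ during $[j,j+1)$. Let $-y^0(t)$ be the response to this input alone. Define the load by $d=y^0$ on $[n,n+1]$ and $d=0$ elsewhere, shared equally within the last node. Then $\hat y=-(n+1-t)y^0$ on $[n,n+1]$, and $\hat y=0$ afterwards.

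The total heat in $y^0$ is at most $n$, so the first $n$ zones have discomfort at most $1$. For $t\le n+1$, the supermartingale gives

$$y_*^0(t)\le\sum_{j<n}\exp\Big(-\frac{2n-1-j}6+\frac{n+1-j}4\Big)\le n\exp\Big(\frac{5-n}{12}\Big).$$

Thus the schedule costs $\lesssim n$.

*A causal controller.* A controller with finite ratio incurs no cost when $d\equiv0$. By causality, it therefore uses $q=0$ on $[0,n)$ for our load as well. Let $I=[2n-4\sqrt n,\ 2n+1+4\sqrt n]$. After time $n+1$, the response to $d$ alone is $y^0$. Heat leaves the building at rate $2y_*$, so

$$2\int_Iy_*\ge\sum_{j<n}\int_j^{j+1}\Pr(t+\tau_j\in I)\,dt-\int_n^{3n}H\chi ,$$

where $\chi(t)$ is the maximum of $\Pr(t+\tau_j\in I)$ over $j<n$ and $j=2n-1$.

By Chebyshev's inequality, the sum is at least $n/2$. Chebyshev's inequality for $j<n$ and Markov's inequality for $j=2n-1$ give

$$\chi(t)\le\min\Big(1,\frac{64n}{(t-n)^2}\Big)+\min\Big(1,\frac1{\mathrm{dist}(t,I)}\Big)\qquad(t>n).$$

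Hence $\int_n^{3n}\chi^{3/2}\lesssim\sqrt n$, and Hölder's inequality yields $n\lesssim\int_I|y_*|+n^{1/3}\|H\|_3$. Either $\int H^3\gtrsim n^2$, or the discomfort cost is $\gtrsim Wn^p|I|^{1-p}\gtrsim n^2$. The ratio is therefore $\gtrsim n$.

*Return to (4).* Take $\bar T=T^o$ uniform. Multiply $q$ and $d$ by $a\ge\sqrt\gamma$, the errors by $\varepsilon$, the matrices $C$ and $L$ by $a/\varepsilon$, and the weights by $a^3\varepsilon^{-p}$. The cost above is multiplied by $a^3$, and the schedule now satisfies $\gamma\hat H\le\hat H^3$. For small $\varepsilon$, the schedule has $\theta/2\le\hat T_i-T^s\le\theta$. By comparison, every controller has $0\le T_i-T^s\le2\theta$. So the fan cost is at most $8\hat H^3$ for the schedule and at least $H^3/8$ for the controller. ∎

### B. Limits on the focusing of heat

In the example, cold supplied over a time $n$ emerges within a time of order $\sqrt n$. We now show that, with linear extraction, no network focuses heat by more than order $\sqrt{\ln\rho}$.

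From here on, $\rho$ is used only as an upper bound on $\sum_ir_i/\min_ir_i$. We may therefore assume that it exceeds a large absolute constant. Put

$$K=\sqrt{22+4\ln\rho},\qquad \Gamma=\begin{cases}K,&p=1,\\ K\ln K,&p=2.\end{cases}$$

The first lemma uses the two-point inequality of Liskevich and Perelmuter [16], whose proof we include.

**Lemma 1.** *Let $A$ be real and symmetric with nonpositive off-diagonal entries. Let $\nu>2$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1$ and $\mathrm{Re}\,\zeta=1-2/\nu$. For a positive vector $x$ and a complex vector $y$, the derivative of*

$$\mathcal B(x,y)=\sum_iC_i\,x_i^{2-\nu}|y_i|^\nu$$

*in the direction $(-C^{-1}Ax,\ -\zeta C^{-1}Ay)$ is nonpositive.*

*Proof:* Put $z_i=y_i/x_i$ and $\Psi(z)=|z|^{\nu-2}z$. Since $\nu\,\mathrm{Re}\,\zeta=\nu-2$, the diagonal terms cancel and the derivative equals

$$\nu\sum_{i<j}A_{ij}x_ix_j\,\mathrm{Re}\Big[\zeta\,(z_i-z_j)\,\overline{\big(\Psi(z_i)-\Psi(z_j)\big)}\Big].$$

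For $z\ne0$ and $h=(h_1+\mathrm ih_2)z/|z|$ with $h_1,h_2$ real,

$$h\,\overline{D\Psi(z)h}=|z|^{\nu-2}\big[(\nu-1)h_1^2+h_2^2+\mathrm i(\nu-2)h_1h_2\big].$$

Its product with $\zeta$ has nonnegative real part, because $|\mathrm{Im}\,\zeta|\le2\sqrt{\nu-1}/\nu$. Integrating along the segment from $z_j$ to $z_i$ shows that each real part in the sum is nonnegative. ∎

The first step of the next proof is a continuous-time form of the near log-convexity that Sağlam [14] established in discrete time. Related bounds on hitting times appear in [15].

**Lemma 2.** *Let $V\ge0$ be diagonal, and let $j$ be a node with $0<\sum_iV_i\le3\rho V_j$. Let $x$ solve $C\dot x=-(L+V)x$, where $Cx(0)$ is the unit vector $\delta_j$. Put $k_j(t)=\sum_iV_ix_i(t)$. Then $\int_0^\infty k_j\le1$, and $k_j$ has a nonincreasing majorant with integral at most $K$. In particular, $k_j(t)\le K/t$.*

*Proof:* Let $A=L+V$ and $P_t=\exp(-tC^{-1}A)$. By connectivity, $A$ is positive definite and $P_t$ has positive entries for $t>0$. Also, $P_t$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle$.

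*Step 1.* Let $f,g$ be positive unit vectors, $G(t)=\langle f,P_tg\rangle$, and $\varphi(u)=-\ln G(\exp u)\ge0$. Let $\zeta=\exp(\mathrm i\vartheta)$ with $0<\vartheta<\pi/2$, and define $\nu$ by $\cos\vartheta=1-2/\nu$. For $x=P_tg$ and $y=P_{\zeta t}g$, Lemma 1 gives $\mathcal B(x,y)\le1$. Write

$$f_i|y_i|=(x_i^{2-\nu}|y_i|^\nu)^{1/\nu}\,(f_i^2)^{1/\nu}\,(f_ix_i)^{1-2/\nu}.$$

Hölder's inequality gives $|G(\zeta t)|\le G(t)^{\cos\vartheta}$. Expanding to second order at $\vartheta=0$ yields $\varphi''\le\varphi$.

It follows that $(\varphi'+\varphi)\exp(-u)$ is nonincreasing. If it were negative somewhere, then $\varphi\exp(u)$ would tend to $-\infty$. Hence $-\varphi'\le\varphi$, and so $\varphi''-\varphi'\le2\varphi$. For arbitrary positive $f,g$, this reads

$$-t^2(\ln G)''(t)\le2\ln\frac{\|f\|\,\|g\|}{G(t)}. \tag{8}$$

*Step 2.* Write $k(t)=k_j(t)=\langle f_0,P_tg_0\rangle$, where $f_0=C^{-1}V\mathbf 1$ and $g_0=C^{-1}\delta_j$. Since $A^{-1}\ge0$ and $V\mathbf 1\le A\mathbf 1$ entrywise, $\int k=(A^{-1}V\mathbf 1)_j\le1$. Apply (8) at time $t/2$ to $P_{t/4}f_0$ and $P_{t/4}g_0$. This gives

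$$-t^2(\ln k)''\le8\ln(D/k),\qquad D(t)=\|P_{t/4}f_0\|\,\|P_{t/4}g_0\|.$$

Since $A-V$ is positive semidefinite, every $z$ supported on $\{i:V_i>0\}$ satisfies

$$z^\top A^{-1}z=\sup_x\,(2z^\top x-x^\top Ax)\le\sum_{i:V_i>0}z_i^2/V_i. \tag{9}$$

Thus $\int\|P_{t/4}f_0\|^2\le2\sum_iV_i$ and $\int\|P_{t/4}g_0\|^2\le2/V_j$, so $\int D\le4\sqrt\rho$. Using $\ln x\le x$, we obtain $\int k\ln(D/k)\le1+\ln(4\sqrt\rho)$. Integration by parts gives $\int t^2k''=2\int k$. Therefore

$$\int_0^\infty\frac{t^2k'^2}{k}=\int_0^\infty t^2k''-\int_0^\infty t^2k(\ln k)''\le10+8\ln(4\sqrt\rho)\le K^2 .$$

By the Cauchy-Schwarz inequality, $\int t|k'|\le K$. The required majorant is $\int_t^\infty|k'|$. ∎

### C. The closed loop at a fixed price

Freezing the price in (5) leads to the auxiliary system

$$C\dot v=-Lv-\beta(v)+\sigma,\qquad \beta_i(v)=b_i(v_i)_+^p . \tag{10}$$

The coefficients $b_i$ are a common positive multiple of $r_i$ in the zones and vanish at wall nodes. The source $\sigma\ge0$ acts only in zones, is bounded, and has compact support in time. The state is zero before the source starts, and we consider all $t\in\mathbb R$. Put

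$$S=\sum_i\sigma_i,\qquad J=\sum_i\beta_i(v).$$

By Proposition 1, $v$ is nonnegative, bounded and monotone in $\sigma$, and $\int J\le\int S$.

We need to show that $J$ has few large peaks. For $p=1$, this follows from Lemma 2. For $p=2$, we must also exclude peaks created by the nonlinearity. The next lemma shows that, without a source, zone temperatures rarely halve over a short relative time.

**Lemma 3.** *Let $p=2$, and let $v>0$ solve $C\dot v=-Lv-\beta(v)$ on $[0,t_2]$. Put $\Delta=\|v(0)\|^2-\|v(t_2)\|^2$. If $n\ge2$ and $1<u\le1+1/n$, then*

$$\int_0^{t_2/u}\sum_ib_iv_i(t)^3\,\mathbf 1\{v_i(t)>2v_i(ut)\}\,dt\le4^{-n}\Delta .$$

*Proof:* The norm $\|v\|$ is nonincreasing, and $\int_0^{t_2}\sum_ib_iv_i^3\le\Delta/2$. Put $x(t)=v(t)$, $y(t)=v(t/u)$, $\zeta=1/u$ and $\nu=2u/(u-1)\ge2n+2$. Then $\zeta=1-2/\nu$. With $B_i=x_i^{2-\nu}y_i^\nu$, Lemma 1 gives

$$\frac d{dt}\mathcal B(x,y)\le-(\nu-2)\sum_ib_iB_i(y_i-x_i).$$

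Initially $\mathcal B=\|v(0)\|^2$. Convexity gives $B_i\ge x_i^2+\frac\nu2(y_i^2-x_i^2)$, and $\|y\|\ge\|x\|$. So $\mathcal B\ge\|v(t_2)\|^2$ at time $t_2$, and

$$\int_0^{t_2}\sum_ib_i(\nu-2)B_i(y_i-x_i)\le\Delta .$$

If $y_i<x_i$, then $(\nu-2)B_i(y_i-x_i)\ge-x_i^3$, because $z^\nu(1-z)\le1/\nu$ on $[0,1]$. If $y_i>2x_i$, this expression is at least $(\nu-2)2^{\nu-3}y_i^3\ge2\cdot4^ny_i^3$. Otherwise it is nonnegative. Hence $\int_0^{t_2}\sum_ib_iy_i^3\mathbf 1\{y_i>2x_i\}\le4^{-n}\Delta$, and a change of variable finishes the proof. ∎

**Lemma 4.** *There is an absolute constant $c_0\ge1$ with the following property. Let $p=2$, $y>0$ and $I=[t_0,t_0+\ell]$. Suppose that on every interval containing $I$, the average of $J$ is at most $y$ and the average of $S$ is at most $y/\Gamma$. Then*

$$\int_I(J-c_0y)_+\lesssim y\ell/\Gamma .$$

*Proof:* Rescaling $v$ and multiplying (10) by a constant, we may assume that $y=1$ and $\min_{i\in\mathcal N}b_i=1$. Then $N\le\sum_ib_i\le\rho$. Let $n=\lceil3\ln\rho\rceil$ and $\phi=S+J+\rho$. The average of $\phi$ on any interval containing $I$ is at most $\rho+2$.

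We first choose $t_1\in[t_0-2n\ell,\ t_0-n\ell]$ with

$$M\phi(t_1)\lesssim\rho. \tag{11}$$

Such a point exists for the following reason. The part of $\phi$ inside $I'=[t_0-3n\ell,\ t_0+\ell]$ has integral $\lesssim\rho n\ell$, so its maximal function is $\lesssim\rho$ at some point $t_1$ of the stated range. An interval that contains $t_1$ and leaves $I'$ has length at least $n\ell$. It can thus be enlarged by a bounded factor to contain $I$, which bounds the remaining part.

Split $\sigma$ into its restrictions $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$ to $(-\infty,t_1)$, $[t_1,t_0-\ell)$ and $[t_0-\ell,t_0+\ell]$. Later sources do not affect $I$. Let $v^{(k)}$ and $J^{(k)}$ be the corresponding solutions and outputs of (10). Since $\beta$ is superadditive on nonnegative vectors, comparison gives $v\le\sum_kv^{(k)}$ on $I$. Hence

$$J\le3\big(J^{(1)}+J^{(2)}+J^{(3)}\big)\quad\text{on }I. \tag{12}$$

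*Recent sources.* We have $\int J^{(3)}\le\int_{t_0-\ell}^{t_0+\ell}S\le2\ell/\Gamma$.

*Intermediate sources.* Fix $t\in I$ with $J^{(2)}(t)>0$. Define $a>0$ by $a^2\sum_ib_i=J^{(2)}(t)/2$. Put $x_i=v_i^{(2)}(t)+a$ and $V_i=2b_ix_i$. The Cauchy-Schwarz inequality gives $\sum_iV_i\le(1+\sqrt2)\rho V_j$ for every zone $j$, so Lemma 2 applies.

We have $\beta_i(v)\ge V_iv_i-b_ix_i^2$. Thus $v^{(2)}$ is dominated by the solution of the linear system with matrix $L+V$ and sources $\sigma_i^{(2)}+b_ix_i^2$, started from zero at $t_1$. By Lemma 2,

$$\frac{J^{(2)}(t)}2=\sum_i\big(V_iv_i^{(2)}(t)-b_ix_i^2\big)\le K\int_{t_1}^{t_0-\ell}\frac{S(t')}{t_0-t'}\,dt' .$$

Each dyadic range $2^k\ell\le t_0-t'\le2^{k+1}\ell$ contributes at most $3/\Gamma$ to the integral. There are $\lesssim\ln n\lesssim\ln K$ such ranges. Hence $J^{(2)}\lesssim1$ on $I$.

*Old sources.* Shift time so that $t_1=0$, and put $t_2=4n\ell$. In this part, write $v$ for $v^{(1)}$. We may assume that $\sigma^{(1)}$ is not almost everywhere zero. By connectivity, $v>0$ on $[0,t_2]$.

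We first bound the quantity $\Delta$ of Lemma 3. Let $A=L+\mathrm{diag}(b_i)$. Then $C\dot v=-Av+f$, where $f_i=\sigma_i^{(1)}+b_i(v_i-v_i^2)$. The vector $f$ is supported in the zones, and $\sum_i|f_i|\le\phi$ because $J^{(1)}\le J$.

Let $\omega_k$ be orthonormal eigenvectors of $C^{-1}A$ for $\langle\cdot,\cdot\rangle$, with eigenvalues $\mu_k>0$. Put $a_k=\max_{i\in\mathcal N}|\omega_{k,i}|$. By (9),

$$\sum_ka_k^2/\mu_k\le\sum_{i\in\mathcal N}(A^{-1})_{ii}\le N\le\rho .$$

The coordinates $\xi_k=\langle\omega_k,v\rangle$ satisfy $\dot\xi_k=-\mu_k\xi_k+\omega_k^\top f$. By (11),

$$|\xi_k(0)|\lesssim\rho a_k/\mu_k,\qquad |\xi_k(t_2)-\xi_k(0)|\le\mu_kt_2|\xi_k(0)|+a_k\int_0^{t_2}\phi\lesssim\rho a_kt_2 .$$

Consequently,

$$\Delta\le2\sum_k|\xi_k(0)|\,|\xi_k(t_2)-\xi_k(0)|\lesssim\rho^3n\ell .$$

Now let $t\in I$ and $1<u\le1+1/n$. Then $t\ge n\ell$ and $ut\le t_0+4\ell\le t_2$. For every zone,

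$$v_i(t)^2\le4v_i(ut)^2+\rho^{-1}+\sqrt\rho\,v_i(t)^3\,\mathbf 1\{v_i(t)>2v_i(ut)\}.$$

Multiply by $b_i$, sum over $i$, and average over $u$. The average of $J^{(1)}(ut)$ is at most $\ell^{-1}\int_{t_0}^{t_0+4\ell}J\le4$. By Lemma 3, $J^{(1)}\le17+Y$ on $I$, where $Y\ge0$ and

$$\int_IY\le\sqrt\rho\,4^{-n}\Delta\lesssim\rho^{7/2}\,4^{-n}\,n\ell\lesssim\rho^{-1/2}\ell\lesssim\ell/\Gamma .$$

Inserting the three estimates in (12) proves the lemma. ∎

**Proposition 2.** *Let $p\in\{1,2\}$ and $y>0$. If $S\le y/\Gamma$ at all times, then*

$$\int(J-c_0y)_+\lesssim\Gamma^3y^{-3}\int S^4 .$$

*Proof:* First let $p=1$, and put $E=\{J>y\}$, which has finite measure. Here $J=\sum_jk_j*\sigma_j$, with the kernels of Lemma 2 for $V=\mathrm{diag}(b_i)$. Hence

$$y|E|\le\int_EJ\le\int S\,\min(1,K\,M\mathbf 1_E)\lesssim\|S\|_4\,(K|E|)^{3/4}.$$

The last step uses Hölder's inequality and $|\{K\,M\mathbf 1_E>a\}|\lesssim K|E|/a$. Eliminating $|E|$ gives $\int_EJ\lesssim K^3y^{-3}\|S\|_4^4$.

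For $p=2$, we use the good-$\lambda$ method of Burkholder and Gundy (see [18]). For $a>0$, consider a component $I$ of $\{MJ>a\}$ that contains a point where $MS\le a/\Gamma$. At the endpoints of $I$ we have $MJ\le a$. Thus Lemma 4 applies to the closure of $I$ at level $a$. Moreover, on $I$,

$$MJ\le(c_0+1)a+M\big((J-c_0a)_+\mathbf 1_I\big).$$

So $MJ$ exceeds $(c_0+2)a$ only on a subset of $I$ of measure $\lesssim|I|/\Gamma$. Summing over components gives, with an absolute constant $c_1$,

$$|\{MJ>(c_0+2)a\}|\le\frac{c_1}\Gamma\,|\{MJ>a\}|+|\{MS>a/\Gamma\}| .$$

Multiply by $a^3$ and integrate over $a$. Since $J$ is bounded and integrable, $\|MJ\|_4$ is finite. Since $\rho$ is large, the first term on the right can be absorbed. We obtain $\|MJ\|_4\lesssim\Gamma\|S\|_4$.

Finally, $S\le y/\Gamma$ implies that Lemma 4 applies to every component of $\{MJ>y\}$. Outside that set, $J\le y$ almost everywhere. Therefore

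$$\int(J-c_0y)_+\lesssim\frac y\Gamma\,|\{MJ>y\}|\lesssim\Gamma^3y^{-3}\|S\|_4^4 .$$

This completes the proof. ∎

### D. The competitive ratio

We now return to the varying price in (5).

**Theorem 3.** *Let Assumption 1 hold, and put $\Lambda=2+\ln(\sum_ir_i/\min_ir_i)$. For every connected RC network and every horizon, controller (5) satisfies*

$$\mathrm{ALG}\lesssim\kappa^3\Lambda\cdot\mathrm{OPT}\quad(p=1),\qquad \mathrm{ALG}\lesssim\kappa^3\Lambda(\ln\Lambda)^2\cdot\mathrm{OPT}\quad(p=2).$$

*The implied constants are absolute.*

*Proof:* Since $K^2\asymp\Lambda$, it suffices by (6) to show that $\int(\gamma H+H^3)\lesssim\Gamma^2\int(\hat F+\hat P)$. Time integrals and time sets below are restricted to $[0,\tau]$.

*The coil term.* Proposition 1 for $e-\hat e$ gives $\int\sum_{e_i>\hat e_i}q_i\le\int\hat H$. In the other zones, $q_i\le r_i|\hat e_i|^p/\gamma$. Hence

$$\int\gamma H\le\int(\gamma\hat H+\hat F). \tag{13}$$

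*The fan term.* Fix $h>0$. Put $\lambda_h=\gamma+h^2$ and $\Gamma_0=20c_0\Gamma$, and define

$$u_i=\hat q_i+\frac{r_i|\hat e_i|^p}{\lambda_h},\qquad U=\sum_iu_i,\qquad E_h=\{U>h/\Gamma_0\},\qquad B_h=\{\hat F>h^3/8\}.$$

Let $v$ solve (10) with $b_i=r_i/(2\lambda_h)$, where $\sigma=u$ on $[0,\tau]\setminus E_h$ and $\sigma=0$ elsewhere. Proposition 2 with $y=h/(20c_0)$ gives

$$\int(J-h/20)_+\lesssim\Gamma^3h^{-3}\int_{E_h^c}U^4. \tag{14}$$

Let $\mathcal S(t)$ be the set of zones with $e_i-\hat e_i>v_i$. Proposition 1 for $e-\hat e-v$ gives $\int X\ge0$, where

$$X=\sum_{i\in\mathcal S}\big(\hat q_i-q_i+\beta_i(v)-\sigma_i\big).$$

We bound $X$ in three cases, using $|a+b|^p\le2|a|^p+2|b|^p$.

- *$t\notin B_h$ and $H\le h$.* Then $\lambda\le\lambda_h$, so $\beta_i(v)\le q_i+r_i|\hat e_i|^p/\lambda_h$ for $i\in\mathcal S$. Hence $X\le U\mathbf 1_{E_h}$.
- *$t\notin B_h$ and $H>h$.* Then $\lambda>\lambda_h$, so $q_i\le4\beta_i(v)+2r_i|\hat e_i|^p/\lambda_h$ for $i\notin\mathcal S$. These rates sum to at most $4J+h/4$. Hence
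$$X\le\hat H\mathbf 1_{E_h}+5J-\tfrac34h\le\hat H\mathbf 1_{E_h}+5(J-h/20)_+-\tfrac12h .$$
- *$t\in B_h$.* Then $X\le\hat H\mathbf 1_{E_h}+J\le\hat H\mathbf 1_{E_h}+(J-h/20)_++h/20$.

Together with (14), these bounds imply

$$h\,|\{H>h\}|\lesssim h|B_h|+\int_{E_h}\hat H+\int_{E_h\setminus B_h}\frac{\hat F}{h^2}+\frac{\Gamma^3}{h^3}\int_{E_h^c}U^4. \tag{15}$$

Multiply (15) by $h$ and integrate over $h>0$. The left side becomes $\frac13\int H^3$.

On the right side, fix a time at which $\hat H$ and $\hat F$ are not both zero; other times contribute nothing. Since $U$ is continuous and nonincreasing in $h$, there is a unique $h_*>0$ with $U=h_*/\Gamma_0$ at $h=h_*$. The time belongs to $E_h$ exactly when $h<h_*$, and $U\le h_*/\Gamma_0$ for $h\ge h_*$. As $U\le\hat H+\hat F/h^2$,

$$h_*\lesssim\Gamma\hat H+(\Gamma\hat F)^{1/3}.$$

Up to absolute constants, the four terms of (15) contribute at most

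$$\hat F,\qquad \hat Hh_*^2,\qquad \hat F^{2/3}h_*,\qquad h_*^3/\Gamma .$$

The third bound uses $h\ge2\hat F^{1/3}$ outside $B_h$. By Young's inequality, each of the four is $\lesssim\Gamma^2(\hat H^3+\hat F)$. Thus $\int H^3\lesssim\Gamma^2\int(\hat H^3+\hat F)$, and (13) completes the proof. ∎

**Remark 1.** For equal weights and bounded $\kappa$, Theorems 2 and 3 show that the best worst-case ratio is $\Theta(\log N)$ for degree-hours and $(\log N)^{1+o(1)}$ for quadratic discomfort. The lower bound allows a model, full measurements and centralized computation. Without forecasts, these resources therefore improve the worst-case ratio of (5) by at most a constant factor for $p=1$, and by at most $O((\log\log N)^2)$ for $p=2$.

## V. Conclusion and Future Work

We have compared a decentralized price rule with clairvoyant control over arbitrary time-varying loads of one sign. For equal weights, bounded $\kappa$ and unlimited flows, its worst-case loss is essentially logarithmic in the number of zones, whatever the walls and time constants are. A logarithmic loss is unavoidable without forecasts.

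Several questions remain. We have not closed the factor $(\log\log N)^2$ for quadratic discomfort. The constants in Theorem 3 have not been optimized, so the theorem describes scaling rather than the performance of a particular building. Unlike the schemes of [1], controller (5) does not enforce operating constraints at equilibrium and need not converge to the exact steady-state optimum. Future work includes combining those properties with a competitive guarantee, and treating reheat and time-varying energy prices.
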